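# The Exact Integrality Gap of the Squared Metric Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the facility location problem with monotone submodular penalties when the connection costs are squares of metric distances. We prove that the integrality gap of its natural LP-relaxation is exactly $\gamma=2.0401\ldots$, the root of $\gamma=1+8e^{-\gamma}$, which is also the gap without penalties. The bound available from earlier work is about 2.58. Consequently the optimal value can be estimated within the factor $\gamma$ in polynomial time, and within no smaller constant unless $P=NP$. The proof uses a new rounding, in which each facility opens at a rate proportional to the $3/2$-th power of its distance from the open facilities. Its weights come from a fixed point theorem, and we do not know how to compute them in polynomial time. For constructing a solution in polynomial time we obtain the factor $7/3$.

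**Keywords** Facility location problem · Submodular function · Squared metric · Integrality gap · Randomized rounding

## 1 Introduction

In a facility location problem one pays for opening facilities and for connecting clients to them. The basic versions are *NP*-hard, and their approximability is now well understood. Much less is known when clients may be left unserved at a price that depends on the whole set of unserved clients. This paper asks whether such a price makes the problem harder to approximate.

For the *metric uncapacitated facility location problem* (UFLP), Guha and Khuller [11] proved the lower bound 1.463. Primal-dual and LP-rounding algorithms [2, 6, 14] led to the ratio 1.488 of Li [15]. The rounding framework of Byrka et al. [3] and its analysis by OpenAI [18] recently closed the gap; see Hajiaghayi et al. [12]. In the *squared metric* version, a connection costs the square of a distance, as in $k$-means clustering. Fernandes et al. [10] showed that the best ratio for this version is $\gamma=2.0401\ldots$, the root of $\gamma=1+8e^{-\gamma}$, unless $P=NP$.

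Charikar et al. [4] allowed each client to be rejected at an individual penalty. Qiu and Kern [19] obtained the ratio 1.488 for the metric case of that problem. In the *facility location problem with submodular penalties* (FLPSP) of Hayrapetyan et al. [13], rejecting a set $S$ costs $h(S)$. Here $h$ is monotone increasing, $h(\emptyset)=0$, and

$$h(S\cup T)+h(S\cap T)\le h(S)+h(T).$$

They turned any LP-based $\alpha$-approximation without penalties into a $(1+\alpha)$-approximation. Chudak and Nagano [5] gave a faster way to solve the relaxation. For metric costs, Du, Lu and Xu [7] gave a combinatorial 3-approximation and asked for better ratios. Li et al. [16] obtained the ratio 2 for metric costs. They also improved the general reduction to $1/(1-e^{-1/\alpha})$, which gives about 2.58 for squared metric costs. We know of no better published bound for that case. All these bounds for the FLPSP exceed the corresponding bounds without penalties.

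We show that for squared metric costs this loss can be removed entirely. The natural LP-relaxation of the FLPSP has integrality gap exactly $\gamma$, and $\gamma$ is the exact threshold for estimating the optimal value in polynomial time, assuming $P\ne NP$ (Theorem 3.2). The proof does not give a polynomial-time algorithm that finds a solution of this quality, and it does not settle the case of unsquared metric costs.

The main step is a rounding theorem (Theorem 3.1). Every fractional opening vector can be rounded, without increasing any marginal, so that a client fractionally assigned to a mass $m\in(\gamma-1,\gamma]$ pays in expectation at most $1/(m-\gamma+1)$ times the cost of that assignment. One distribution does this for all clients and all such $m$ at once. Under the random threshold rule used in [16], the client is served with probability exactly $m-\gamma+1$, so the two factors cancel.

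Opening a facility with a probability that grows with its distance from the open ones goes back to Meyerson [17] and to Arthur and Vassilvitskii [1]. Marginal-preserving iterative rounding with a separate potential for each client is used in [3, 12, 18]. Our rounding instead gives each facility a fixed weight, calibrated to produce the required marginal. The analysis then derives from these weights a budget for each client, which plays the role of a dual variable in the method of Jain and Vazirani [14].

Section 2 describes the rounding and Sect. 3 analyzes it. Section 4 gives the polynomial-time $7/3$-approximation and two open questions.

## 2 The Sampling Algorithm

An instance consists of a set $F$ of facilities and a set $D$ of clients in a common metric space. Opening facility $i$ costs $f_i\ge0$, and connecting client $j$ to it costs $c_{ij}=\operatorname{dist}(i,j)^2$. The penalty function $h$ is given by a value oracle. For $O\subseteq F$, let $c(j,O)=\min_{i\in O}c_{ij}$, with $c(j,\emptyset)=\infty$. We seek $O\subseteq F$ and $P\subseteq D$ minimizing

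$$\sum_{i\in O}f_i+\sum_{j\in D\setminus P}c(j,O)+h(P).$$

Let $OPT$ be the minimum. The relaxation used in [7, 13] is

$$\begin{aligned}
\min\ &\sum_{i\in F}f_iy_i+\sum_{i\in F,\,j\in D}c_{ij}x_{ij}+\sum_{S\subseteq D}h(S)z_S\\
\text{s.t.}\ &\sum_{i\in F}x_{ij}+\sum_{S\ni j}z_S\ge1,\quad \forall j\in D,\\
&0\le x_{ij}\le y_i,\quad \forall i\in F,\ j\in D,\\
&z_S\ge0,\quad\forall S\subseteq D.
\end{aligned}\tag{2.1}$$

It can be solved in polynomial time by the ellipsoid method [13]. Let $LP$ be its value, and fix an optimal solution with $\sum_ix_{ij}\le1$ for all $j$. Put $\zeta_j=1-\sum_ix_{ij}$. We use the constants

$$\sigma=\gamma-1,\qquad \varepsilon=\gamma-2=0.04011\ldots,$$

and the identity $e^\gamma=8/\sigma$.

For a parameter $0<\eta<1$, a point $k$ and a set $O\subseteq F$, define

$$R(k,O)=\min\Big\{1/\eta,\ \eta+\min_{i\in O}\operatorname{dist}(k,i)\Big\}.$$

The parameter keeps the rates below positive and finite. We will let it tend to zero.

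**Algorithm 2.1** (The calibrated sampling algorithm)

*Phase 1: Penalizing clients.* Choose $\theta$ uniformly from $[0,1/\gamma)$, and penalize $P=\{j:\zeta_j>\theta\}$.

*Phase 2: Opening facilities.* Let $u=\gamma y$, and take the weights $w_i$ supplied by Lemma 3.1. Start with $O=\emptyset$ and, independently of Phase 1, let time run from 0 to 1. Facility $i$ *fires* at rate

$$w_i\,R(i,O)^{3/2}$$

and is added to $O$ when it does. A facility may fire more than once. At time 1, open $O$ and assign each client outside $P$ to a nearest open facility.

## 3 Analysis

We begin by showing that suitable weights exist.

**Lemma 3.1** *For every $u\in\mathbb R_+^F$ there are weights $w\in\mathbb R_+^F$ under which each facility $i$ fires exactly $u_i$ times in expectation.*

*Proof* Let $O_t$ be the set $O$ at time $t$, and let $T_i(w)=\mathbb E\int_0^1R(i,O_t)^{3/2}dt$. The expected number of firings of $i$ is $w_iT_i(w)$. As $O_t$ is a finite Markov chain, $T_i$ is continuous in $w$. Its values lie in $[\eta^{3/2},\eta^{-3/2}]$. Hence $w\mapsto(u_i/T_i(w))_{i\in F}$ maps the box $\prod_i[0,u_i\eta^{-3/2}]$ continuously into itself, and Brouwer's theorem gives a fixed point. □

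Next we prove three deterministic inequalities. Fix $m\in(\sigma,\gamma]$ and put

$$p=m-\sigma,\qquad q=1-p,\qquad a=p+\varepsilon=\sigma-q,\qquad A(r)=a+qr^2.$$

For every $d$ we then have

$$m=pd^2+(1-d^2)+A(d).\tag{3.1}$$

For $d,r\in[0,1]$ define

$$\nu(d,r)=1-d^2-p\,(r^2-d^2)^+,\qquad \psi(d)=\max_{0\le r\le1}\frac{(d+r)^{3/2}\,\nu(d,r)}{A(r)},\tag{3.2}$$

and let $\psi(d)=0$ for $d>1$. Then $\nu(d,r)\ge0$, and $\psi$ is continuous on $[0,\infty)$ and positive on $[0,1)$.

To interpret these quantities, think of a client with budget 1 whose connection cost has weight $p$. It contributes $1-d^2$ whenever a facility at distance $d$ fires. If it is currently served at distance $r$, its net payment for that firing is $\nu(d,r)$.

Call $d\in(0,1)$ *regular* if $p\ge7/8$ and the maximum in (3.2) is attained at $r=d$. Define

$$\rho(d,R)=\begin{cases}\big(1-(R/2d)^{3/2}\big)^+&\text{if $d$ is regular},\\0&\text{otherwise},\end{cases}$$

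$$M(L)=\int_0^1te^{L(1-t)}dt=\frac{e^L-1-L}{L^2}.$$

**Lemma 3.2** *For $0<d<1$, $0\le r\le1$ and $R\ge0$,*

$$\min\{R,d+r\}^{3/2}\,\nu(d,r)\le\big(1-\tfrac35\rho(d,R)\big)\,\psi(d)A(r).$$

*Proof* If $\rho(d,R)=0$, this follows from (3.2). Otherwise $d$ is regular, $\tau=(R/2d)^{3/2}<1$, and $\psi(d)A(d)=(2d)^{3/2}(1-d^2)$. For $r\ge d$ the left side is at most $\tau\psi(d)A(r)$, which suffices.

For $r<d$, let $\omega=(d+r)/2d$. Then

$$A(d)-A(r)=4qd^2\omega(1-\omega)\le\tfrac83q\,(1-\omega^{3/2}).$$

Since $q\le1/8$ and $A(r)\ge7/8$, we get $A(d)/A(r)\le1+\frac25(1-\omega^{3/2})$. The left side divided by $\psi(d)A(r)$ is therefore at most

$$\min\{\tau,\omega^{3/2}\}+\tfrac25(1-\omega^{3/2})\le\tau+\tfrac25(1-\tau).\qquad\square$$

**Lemma 3.3** *Let $0<d<1$ and $B>1$ with $pB^2>m$. Put $L=(B-d)^{3/2}/\psi(d)$ and $\rho=\rho(d,B-d)$. Then*

$$(1+\rho/3)\,A(d)\,L\,M(L)\ \ge\ pB^2-m.\tag{3.3}$$

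*Proof* Write $R=B-d$ and $\nu=1-d^2$. By (3.1),

$$pB^2-m=p(2dR+R^2)-\nu-A(d).\tag{3.4}$$

Let $r$ attain the maximum in (3.2), taking $r=d$ if possible. Put $Y=A(r)/\nu(d,r)$, so that $\psi(d)=(d+r)^{3/2}/Y$.

*Case 1.* $r=d$. Here $Y=a+\sigma d^2/\nu$. Define

$$\tau=(R/2d)^{3/2},\qquad e^{-s}=\tfrac12(\tau^{2/3}+\tau^{4/3})=\tau\cosh(\tfrac13\ln\tau),\qquad Q=pe^{\gamma-s}.$$

Then $L=Y\tau$, and (3.4) gives $(pB^2-m)/\nu=Q(Y-a)-1-Y$. In particular $Q>1$. Multiplying (3.3) by $\tau/\nu$, it suffices to prove, for $\kappa=0$ or for $\kappa=\rho/3$, that

$$(1+\kappa)e^L-(Q+\kappa)L-(1+\kappa)+\tau+aQ\tau\ge0.$$

The minimum of the first two terms over $L$ is $(Q+\kappa)(1-\ln Q')$, where $Q'=(Q+\kappa)/(1+\kappa)$. Moreover,

$$\ln Q'\le\ln Q-\frac{\kappa(Q-1)}{Q(1+\kappa)}.$$

Substituting and dividing by $Q$, it is enough to show that

$$W(p)+\kappa\Big(1-\frac{1+\ln Q}{Q}-\kappa\Big)\ge0,\tag{3.5}$$

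where $W(p)=p-1-\ln p+s-(a+1/Q)(1-\tau)$.

If $\tau\ge1$, take $\kappa=0$. We have

$$W(p)\ge\big(p\tau-1-\ln(p\tau)\big)+\varepsilon(\tau-1)-\ln\cosh(\tfrac13\ln\tau)\ge0,$$

because $\ln\cosh(\frac13\ln\tau)\le(\ln\tau)^2/18\le(\tau-1)/27$. The last step uses $e^l-1\ge\frac32l^2$ for $l\ge0$.

Now let $\tau<1$, and put $\delta=1-\tau$ and $l=-\ln\tau$. The quantity $s$ increases with $l$ and satisfies $l-l^2/18\le s\le l$. Since $Q>1$, we have $s<\gamma$ and hence $l<2.4$. In this range,

$$\frac1\delta\ge\frac1l+\frac12+\frac l{12}-\frac{l^3}{720},\qquad \frac1s\le\frac1l+\frac1{18-l}\le\frac1l+\frac1{18}+\frac l{280}.$$

Therefore

$$\frac1\delta\ge\frac1s+\frac49+\frac s{14}.\tag{3.6}$$

For fixed $\tau$, regard $a$ and $Q$ as functions of $p$. While $Q\ge1$,

$$W'(p)=1-\frac1p-\delta+\frac{\delta}{pQ}\le\Big(1-\frac1p\Big)(1-\delta)\le0.$$

So increasing $p$ gives a lower bound on $W(p)$. There are three possibilities. In the last two we use $e^s\le1+1.43s$ for $0\le s\le2/3$.

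(a) $s\ge2/3$. By (3.6) and $s^2\ge2s-1$,

$$W(1)/\delta\ge\tfrac{37}{63}s-\tfrac1{14}-\varepsilon-e^{s-\gamma}.$$

The right side is concave and exceeds $0.02$ at both $s=2/3$ and $s=\gamma$. Thus (3.5) holds with $\kappa=0$.

(b) $s<2/3$ and $p<7/8$. By (3.6),

$$W(7/8)/\delta\ge1+\tfrac49s+\frac{0.0085}s-0.9152-0.1486\,e^s\ge0.23s+\frac{0.0085}s-0.064>0.$$

Again (3.5) holds with $\kappa=0$.

(c) $s<2/3$ and $p\ge7/8$. Now $d$ is regular, and we take $\kappa=\delta/3\le s/3$. By (3.6),

$$W(1)/\delta\ge\tfrac49s-\varepsilon-e^{s-\gamma}\ge0.258s-0.171.$$

We have $Q\ge6.73e^{-s}$. As a function of $\ln Q\ge0$, the quantity $(1+\ln Q)/Q$ has derivative in $[-1/e,0]$. It is therefore at most $0.432+s/e$, and the bracket in (3.5) is at least $0.568-0.702s$. The left side of (3.5) is thus at least $\delta(0.018+0.024s)>0$. This completes Case 1.

For the other two cases, let $K(L)=(e^L-1)/L=1+LM(L)$. We claim that

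$$K(L)\ge1.265\,L^{4/3}.\tag{3.7}$$

Indeed, $\ln K$ is a convex function of $\ln L$, since $K$ has positive Taylor coefficients. Its slope is $1.313\ldots$ at $L=2$ and $1.393\ldots$ at $L=2.1$. So $K(L)L^{-4/3}$ attains its minimum in $[2,2.1]$, where it is at least $K(2)\,2^{-4/3}\,1.05^{-0.021}>1.266$.

It now suffices to prove that

$$\Xi:=\frac{p\,\psi(d)^{4/3}}{A(d)}\Big(1+\frac{pd^2}\nu\Big)\le1.265.$$

For then (3.7) and $R^2=(\psi(d)L)^{4/3}$ give

$$A(d)K(L)+\nu\ge pR^2+p^2d^2R^2/\nu+\nu\ge p(R^2+2dR),$$

and (3.3) follows from (3.4).

*Case 2.* $r>d$. Put

$$\nu'=\nu(d,r)=1-qd^2-pr^2,\quad H=r^2-d^2,\quad U=r^2-pqH,\quad V=d^2+p^2H.$$

Then $A(r)-\varepsilon=p\nu'+U$ and $A(d)-\varepsilon=p\nu'+V$. As $4U=3r^2+d^2+(1-2p)^2H$, the Cauchy–Schwarz inequality gives

$$2\sqrt{UV}\ge d\sqrt{3r^2+d^2}+p(1-2p)H\ge\tfrac12d(3r+d)+p(1-2p)H.$$

Hence

$$\begin{aligned}(A(r)-\varepsilon)(A(d)-\varepsilon)&\ge p\nu'\big(U+V+2\sqrt{UV}\big)\\&\ge p\nu'\big(r^2+\tfrac32rd+\tfrac32d^2\big)\\&\ge p\nu'\max\big\{4d^2,\tfrac{15}{16}(d+r)^2\big\}.\end{aligned}\tag{3.8}$$

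We have $\nu'\le\nu$ and $A(d)\le A(r)\le\min\{Y,\sigma\}$. Thus $A(r)-\varepsilon\le A(r)/\sigma$, and (3.8) implies $pd^2/\nu\le Y^2/(4\sigma^2)$.

The left derivative of the expression in (3.2) is nonnegative at $r$. This gives $3/(2(d+r))\ge2pr/\nu'$, so also $pd^2/\nu\le3/8$. Using (3.8) once more,

$$\tfrac{15}{16}\,\Xi\le\Big(1-\frac{\varepsilon}{\min\{Y,\sigma\}}\Big)^2Y^{-1/3}\Big(1+\min\Big\{\frac38,\frac{Y^2}{4\sigma^2}\Big\}\Big).\tag{3.9}$$

For $Y>0.04$, the function $(1-0.04/Y)^2Y^{-1/3}$ increases up to $Y=0.28$ and decreases afterwards. So the right side of (3.9) is at most $1.124\cdot1.047$ for $Y\le0.45$, and at most $1.084\cdot1.089$ for $0.45\le Y\le0.62$.

For $Y\ge0.62$, bound its first factor by $\sigma^{-2}$. The resulting function is convex up to $Y=\sigma\sqrt{3/2}$ and decreasing afterwards. Its values at $0.62$ and at $\sigma\sqrt{3/2}$ are below $1.181$. In all three ranges, $\Xi\le\frac{16}{15}\cdot1.181<1.265$.

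*Case 3.* $r<d$. The expression in (3.2) has positive derivative at 0, so $r$ is a stationary point. This means that

$$3a=qr^2+4qrd.\tag{3.10}$$

In particular $q>0$ and $qd^2>3a/5$. By Cauchy–Schwarz, $aq(d+r)^2\le A(r)A(d)$, and so

$$\Xi\le\frac{p\,\nu^{1/3}(1-qd^2)}{a\,q\,A(r)^{1/3}}.\tag{3.11}$$

If $qd^2\ge a$, then $\nu\le1-qd^2\le1-a$. With $\omega=a/(1-a)$ we obtain

$$\Xi\le\frac pq\,\omega^{-4/3}\le\frac{0.96\,\omega-0.04}{1.04}\,\omega^{-4/3}<1.259,$$

the maximum being at $\omega=1/6$.

If $qd^2<a$, then (3.10) gives $qr^2\ge(\sqrt7-2)^2a$, so $A(r)\ge1.416a$. Also $pa^{-4/3}\le(a-0.04)a^{-4/3}\le1.382$, the maximum being at $a=0.16$. Finally, $qd^2>\frac35(\sigma-q)$ gives

$$\frac{\nu^{1/3}(1-qd^2)}q\le\Big(1.6-\frac{0.624}q\Big)^{1/3}\Big(0.6+\frac{0.376}q\Big)\le1.016,$$

the maximum being at $1/q=1.524\ldots$. By (3.11), $\Xi\le1.382\cdot1.016\cdot1.416^{-1/3}<1.265$. □

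Lemma 3.3 concerns facilities at one distance. The next lemma extends it to a mixture of distances.

**Lemma 3.4** *Let $I$ be a finite set, with $0<d_i<1$ and $\tilde w_i\ge0$ for $i\in I$. Suppose that the numbers $\pi_i=\tilde w_i\psi(d_i)$ sum to one. Let $B>0$, and let $R_i(t)\ge(B-d_i)^+$ be step functions on $[0,1]$. Define*

$$\Lambda(t)=\int_0^t\sum_i\tilde w_iR_i(t')^{3/2}dt',\qquad Z(t)=\sum_i\tilde w_iR_i(t)^{3/2}A(d_i),$$

$$g(t)=t+\tfrac35(1-t)\sum_i\pi_i\,\rho(d_i,R_i(t)).$$

*Then*

$$\int_0^1e^{\Lambda(1)-\Lambda(t)}Z(t)g(t)\,dt\ge pB^2-m.$$

*Proof* We may assume $pB^2>m$, which implies $B>1$. Put

$$L_i=\frac{(B-d_i)^{3/2}}{\psi(d_i)},\qquad\rho_i=\rho(d_i,B-d_i),\qquad L=\sum_i\pi_iL_i,$$

and let $\mu(t)=\min\{1,3(1-t)/(5t)\}$. Then $\Lambda(1)-\Lambda(t)\ge L(1-t)$. For every $R\ge B-d_i$,

$$\Big(\frac R{B-d_i}\Big)^{3/2}\Big(t+\tfrac35(1-t)\rho(d_i,R)\Big)\ge t\,(1+\rho_i\mu(t)).\tag{3.12}$$

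This is clear if $\rho_i=0$. Otherwise the left side is concave in $R^{3/2}$ for $R\le2d_i$ and nondecreasing afterwards. It equals $t+\frac35(1-t)\rho_i$ at $R=B-d_i$ and $t/(1-\rho_i)$ at $R=2d_i$, which proves (3.12).

By Cauchy–Schwarz, (3.12) and the concavity of the square root,

$$Z(t)g(t)\ge t\Big(\sum_i\pi_i\sqrt{A(d_i)L_i}\,\big(1+\mu(t)(\sqrt{1+\rho_i}-1)\big)\Big)^2.$$

The function $\mu$ is nonincreasing and has mean $3/8$ under the density $2t$. So its mean under the density $te^{L(1-t)}/M(L)$ is at least $3/8$. Furthermore,

$$\big(1+\tfrac38(\sqrt{1+\rho}-1)\big)^2\ge1+\rho/3\qquad(0\le\rho\le1),$$

since the difference is concave and nonnegative at both ends. Jensen's inequality and Lemma 3.3 now bound the integral from below by

$$M(L)\Big(\sum_i\pi_i\sqrt{(1+\rho_i/3)A(d_i)L_i}\Big)^2\ge(pB^2-m)\,M(L)\Big(\sum_i\pi_iM(L_i)^{-1/2}\Big)^2.$$

It remains to check that $M^{-1/2}$ is convex. Its second derivative has the sign of

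$$(L-4)e^{2L}+(2L^2+8)e^L-L-4=\sum_{n\ge2}\big((n-8)2^{n-1}+2n(n-1)+8\big)\frac{L^n}{n!}.$$

The coefficients vanish for $n\le5$ and are positive for $n\ge6$. □

We can now bound the connection cost of a client.

**Theorem 3.1** *Suppose that the connection costs are squares of metric distances. For every $u\in\mathbb R_+^F$ there is a random set $O\subseteq F$, with $\Pr[i\in O]\le u_i$ for all $i$, that has the following property. For every client $j$ and every vector $0\le\bar x\le u$ of total mass $m\in(\gamma-1,\gamma]$,*

$$(m-\gamma+1)\,\mathbb E\,c(j,O)\le\sum_{i\in F}c_{ij}\bar x_i.$$

*Proof* Run Phase 2 with the weights of Lemma 3.1, which do not depend on $j$ or $\bar x$. Clearly $\Pr[i\in O]\le u_i$.

Fix $j$ and $\bar x$, and put $d_i=\operatorname{dist}(i,j)+\eta$. Facilities with $u_i=0$ never fire and can be ignored. *Mark* each firing of $i$ independently with probability $\bar x_i/u_i$, and let $\tilde w_i=w_i\bar x_i/u_i$. The number $N_i$ of marked firings of $i$ has mean $\bar x_i$.

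Choose the *budget* $v>0$ of the client so that

$$v^{3/4}\sum_i\tilde w_i\,\psi(d_i/\sqrt v)=1.$$

This is possible because the left side is continuous, vanishes for small $v$, and tends to infinity with $v$. We claim that

$$\Phi:=p\,R(j,O)^2+\sum_iN_i\,(v-d_i^2)^+\quad\text{satisfies}\quad\mathbb E\,\Phi\le mv.\tag{3.13}$$

Divide all the lengths $d_i$ and $R(\cdot,\cdot)$ by $\sqrt v$, and multiply the weights by $v^{3/4}$. This leaves the process unchanged, so we may assume $v=1$ in proving the claim. Let $I=\{i:d_i<1\}$, and call a marked firing of a facility in $I$ a *hit*. We use the notation of Lemma 3.4.

*After the first hit.* Suppose that the first hit occurs at time $t$ and at facility $k$. Let $R_i(t)$ be the value of $R(i,O)$ just before it. At any later time, let $r\le d_k$ be the least $d_i$ among the hits so far, and consider

$$pr^2+\sum_{\text{hits so far}}(1-d_i^2).$$

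At time 1 this quantity is at least $\Phi$. A further hit at $i$ increases it by $\nu(d_i,r)$. Since $O$ only grows, the triangle inequality bounds the rate of such a hit by $\tilde w_i\min\{R_i(t),d_i+r\}^{3/2}$. By Lemma 3.2 and $A(r)\le A(d_k)$, the expected rate of increase is at most

$$A(d_k)\Big(1-\tfrac35\sum_{i\in I}\pi_i\,\rho(d_i,R_i(t))\Big).$$

Integrate this over the remaining time $1-t$ and use (3.1). The conditional expectation of $\Phi$ is then at most

$$m-A(d_k)\,g(t).\tag{3.14}$$

*Before the first hit.* Consider the auxiliary chain in which hits are suppressed. Along one of its trajectories, let $R_i(t)$ be the value of $R(i,O)$ at time $t$, and let $B$ be the final value of $R(j,O)$. By the triangle inequality, $R_i(t)\ge R_i(1)\ge B-d_i$.

Up to its first hit, the real process is this chain killed at rate $\sum_{i\in I}\tilde w_iR_i(t)^{3/2}$. Given the trajectory, there is no hit with probability $e^{-\Lambda(1)}$, in which case $\Phi=pB^2$. The first hit occurs at $(t,k)$ with density $e^{-\Lambda(t)}\tilde w_kR_k(t)^{3/2}$. Writing $\tilde{\mathbb E}$ for expectation over the auxiliary chain, (3.14) gives

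$$\mathbb E\,\Phi-m\le\tilde{\mathbb E}\Big[e^{-\Lambda(1)}\Big(pB^2-m-\int_0^1e^{\Lambda(1)-\Lambda(t)}Z(t)g(t)\,dt\Big)\Big].$$

By Lemma 3.4 the right side is at most zero. This proves (3.13).

Return to the original scale. Since $\mathbb EN_i=\bar x_i$, the budget cancels in (3.13):

$$p\,\mathbb E\,R(j,O)^2\le mv-\sum_i\bar x_i(v-d_i^2)=\sum_i\bar x_i\big(\operatorname{dist}(i,j)+\eta\big)^2.$$

In particular $\Pr[O=\emptyset]$ tends to zero with $\eta$. Finally, let $\eta\to0$ along a sequence for which the distributions of $O$ converge. The limit distribution has the stated properties for all $j$ and $\bar x$. □

Our main result follows.

**Theorem 3.2** *For the FLPSP with squared metric connection costs, $LP\le OPT\le\gamma\,LP$, and the integrality gap of (2.1) is exactly $\gamma$. The value $OPT$ can be estimated within the factor $\gamma$ in polynomial time. Estimating it within any smaller constant factor is NP-hard.*

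*Proof* Choose $P$ by Phase 1. Independently, choose $O$ by Theorem 3.1 with $u=\gamma y$. The expected opening cost is at most $\gamma\sum_if_iy_i$.

For client $j$ take $\bar x_i=\gamma x_{ij}$, so that $m=\gamma(1-\zeta_j)$. The client is outside $P$ with probability $(1-\gamma\zeta_j)^+=(m-\gamma+1)^+$. By independence and Theorem 3.1, its expected connection cost is at most $\gamma\sum_ic_{ij}x_{ij}$.

For the penalty, order the clients by nonincreasing $\zeta_j$. Let $\alpha_j\ge0$ be the increase of $h$ when $j$ is added to its predecessors. By submodularity, $\sum_{j\in S}\alpha_j\le h(S)$ for every $S$, with equality for prefixes of the order [8]. Since $P$ is a prefix,

$$\mathbb E\,h(P)\le\gamma\sum_j\alpha_j\zeta_j\le\gamma\sum_Sz_S\sum_{j\in S}\alpha_j\le\gamma\sum_Sh(S)z_S.$$

Adding the three bounds gives $O$ and $P$ of total cost at most $\gamma\,LP$. Hence $\gamma\,LP$ is the required estimate.

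The lower bounds are those of the problem without penalties [10, 11]; we recall the argument. Given a set system, let its sets be the facilities and its points the clients. A set is at distance 1 from its own points and at distance 3 from the others. Two sets, or two points, are at distance 2. For a parameter $k$, let $f_i=\sigma|D|/k$ and $h(S)=9|S|$. A fractional cover of size $k$ costs $\gamma|D|$. Suppose that, for bounded $\lambda$, any $\lambda k$ sets leave a fraction $e^{-\lambda}-o(1)$ of the points uncovered. Then

$$OPT/|D|\ge\min_{\lambda\ge0}\big(\sigma\lambda+1+8e^{-\lambda}\big)-o(1)=\gamma^2-o(1).$$

For the integrality gap, take $n$ facilities and one client for each subset of $b$ facilities, at distance 1 from its members. Put $k=n/b$, and let first $n$ and then $b$ tend to infinity.

For the hardness, we use the following result of Feige et al. [9]. For all fixed $C,\delta>0$, it is NP-hard to distinguish set systems that have a cover by $k$ sets from those in which any $l\le Ck$ sets cover at most a fraction $1-(1-1/k)^l+\delta$ of the points. Here $k$ may be assumed large, since instances with bounded $k$ can be decided by enumeration. Taking $C=5$ and $\delta$ small completes the proof. □

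## 4 Concluding Remarks

We have shown that, for squared metric costs, monotone submodular penalties change neither the integrality gap nor the threshold for estimating the optimum. Two questions remain.

The first is whether a solution of cost close to $\gamma\,LP$ can be found in polynomial time. Lemma 3.1 gives no efficient way to compute the weights. The clustering method of [2, 6] is efficient, and analyzing it separately for each mass $m$ gives a weaker factor.

**Algorithm 4.1**

1. Let $\lambda=7/3$. Choose $\theta$ uniformly from $[0,1/\lambda)$, and penalize $\{j:\zeta_j>\theta\}$.
2. Multiply $x$ and $y$ by $\lambda$. For each client $j$ with $\lambda\zeta_j<1$, let $C_j$ be the nearest unit of its scaled assignment, and let $r_j$ be the largest distance from $j$ to $C_j$. Split the facilities into copies of mass at most one, so that all assignments and all sets $C_j$ consist of whole copies.
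3. In order of nondecreasing $r_j$, select each $C_j$ that is disjoint from the sets already selected. Open exactly one copy from each selected set, with probabilities equal to the masses. Open every other copy with probability equal to its mass. Make all these choices independently.

**Proposition 4.1** *For squared metric costs, Algorithm 4.1 runs in polynomial time and has expected cost at most $\frac73LP$.*

*Proof* The opening and penalty costs are bounded as in Theorem 3.2. Consider a client $j$ of scaled mass $m>4/3$, which is served with probability $p=m-4/3$. Let $n(c)$ be the mass of its scaled assignment at connection cost at most $c$. None of this mass opens with probability at most $e^{-n(c)}$. Moreover, some facility within distance $3r_j$ is always open. Thus

$$\mathbb E\,c(j,O)\le\int_0^\infty\big(e^{-n(c)}-e^{-m}\big)dc+9r_j^2e^{-m}.$$

We compare $p$ times this bound with $\lambda\sum_ic_{ij}x_{ij}=\int_0^\infty(m-n(c))\,dc$.

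For $c\ge r_j^2$, use $e^{-n}-e^{-m}\le m-n$. For $c<r_j^2$ we have $n=n(c)\le1$, and we need $p(e^{-n}+8e^{-m})\le m-n$. The worst case is $n=1$, where this reads

$$p\,\big(8e^{-4/3-p}+e^{-1}-1\big)\le1/3.$$

The left side is concave on $[0,1]$, with value $0.323\ldots$ and slope $0.007\ldots$ at $p=1/2$. So the inequality holds. □

The second question is whether submodular penalties are also free for unsquared metric costs, where the threshold without penalties is $1.463\ldots$. Our argument relies on $\gamma>2$, which ensures that every client surviving Phase 1 has more than one unit of scaled mass. With the scaling factor 1.463, a surviving client may have mass close to 0.463. A rounding for that case must therefore correlate the open facilities with the penalized set.
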